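# Competing with the Best Separable Majorizing Function: An Accelerated Interior Point Method for Regularized Likelihood Problems with Nonnegative Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

De Pierro's majorizing-functions method separates the variables of a regularized likelihood whose system matrix is nonnegative. He asked for more general majorizing functions and for faster algorithms. We describe all minimal separable majorizing functions of the likelihood term on a compact box. The best of them depends on the unknown solution, and our main result is that it need not be known. For convex terms with Lipschitz derivatives (away from zero, for the likelihood terms), we give a deterministic method that accesses the matrices only through matrix-vector products. Up to logarithmic factors, it has the $O(1/k^2)$ bound that Nesterov's scheme would have with the best De Pierro weights chosen in hindsight.

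For least squares with a positive definite Hessian, and a quadratic penalty with boundedly many pixels per term, the method needs $\tilde O(\sqrt{\kappa^*}\log(1/\varepsilon))$ products. Here $\kappa^*$ is the condition number after optimal diagonal scaling. The same bound holds locally for Poisson likelihoods. In contrast, every full-rank unpenalized least squares problem with a nonnegative matrix and a positive solution has a starting point from which any sequence of separable quadratic majorizing functions needs $\kappa^*/5$ iterations to halve the error.

**Keywords:** Maximum Likelihood, Majorizing Functions, Acceleration, Optimal Diagonal Scaling.

## 1 Introduction

The Expectation Maximization (EM) algorithm of Shepp and Vardi [20] owes much of its success in tomography to the form of its iteration: one projection, one backprojection, and an update of all pixels at once. De Pierro [6], [7] traced this form to Jensen's inequality and carried it over to the problem

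$$\min_{x\ge0}\ G(x)=L(x)+R(x),\qquad L(x)=\sum_{i=1}^m g_i(\langle a_i,x\rangle),\qquad R(x)=\sum_{l=1}^p\hat g_l(\langle s_l,x\rangle). \tag{1}$$

The functions $g_i$ and $\hat g_l$ are convex. The $a_i$ are the rows of a nonnegative $m\times n$ matrix $A$ with no zero row or column, and the $s_l$ are the rows of a real matrix $S$.

We call $\Phi(x)=\sum_j\varphi_j(x_j)$ a *separable majorizing function* of $G$ at $z$ if $\Phi\ge G$ and $\Phi(z)=G(z)$. The method of [7] repeatedly minimizes one such function, with a safeguard that keeps the iterates positive. That paper ends by asking for a wider family of majorizing functions and for a way to speed the method up.

Least squares shows how the two questions are linked. Let $G(x)=\frac12\|Ax-y\|^2$ and $Q=A^tA$. For every weight vector $w>0$, Jensen's inequality gives

$$Q\preceq D_w=\operatorname{diag}\big((Qw)_j/w_j\big). \tag{2}$$

In [7], $w$ is the current iterate. With a fixed diagonal $D\succeq Q$ one can add Nesterov's momentum [13]. The error after $k$ steps from $z$ is then $O(h^tDh/k^2)$, where $h=x^*-z$ and $x^*$ is a solution. Writing $|h|$ for the vector of absolute values, the best possible constant is

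$$\inf\{h^tDh:\ D\succeq Q,\ D\text{ diagonal}\}=\|A|h|\|^2. \tag{3}$$

Indeed, $h^tDh=|h|^tD|h|\ge|h|^tQ|h|$, and equality is approached by $D_w$ as $w$ decreases to $|h|$. So the best weights are the distances from the pixels to their final values. Kim, Pal, Thibault and Fessler [12] identified these ideal weights and estimated them heuristically. McGaffin and Fessler [16] designed majorizers numerically.

For linear convergence with a Hessian $H\succ0$, the corresponding benchmark is

$$\kappa^*(H)=\min\{\kappa:\ H\preceq D\preceq\kappa H\text{ for some diagonal }D\}. \tag{4}$$

Given the optimal $D$, momentum halves the error in $O(\sqrt{\kappa^*})$ iterations. The known guarantees when $D$ is not given are weaker. Jacobi scaling yields a condition number of at most $(\kappa^*)^2$, which is sharp [11], and hence order $\kappa^*$ iterations with momentum. Computing a nearly optimal $D$ by the algorithm of [11] takes $\tilde O((\kappa^*)^{3/2})$ products. Methods that learn $D$ as they run achieve order $\sqrt n\,\kappa^*$ [14] or, asymptotically, $\kappa^*$ [10]. Throughout, $\tilde O$ hides factors polylogarithmic in the dimensions and in the displayed quantity.

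Those results allow matrices of any sign. We show that for a nonnegative $A$, both benchmarks (3) and (4) can be attained with acceleration, at a logarithmic price.

We make the following assumptions. Problem (1) has a solution, with optimal value $G^*$. Each $g_i'$ is Lipschitz on $[t,\infty)$ for every $t>0$, and each $\hat g_l'$ has a known Lipschitz constant $\hat c_l$. Given $z>0$, we work in the region $x\ge\beta z$, and $c_i(z)$ denotes a known Lipschitz constant of $g_i'$ on $[\beta\langle a_i,z\rangle,\infty)$. We take $\beta=1/2$ unless stated otherwise. The value $\beta=0$ is allowed if the $g_i'$ are Lipschitz on $[0,\infty)$. Put

$$\|h\|_z^2=\sum_ic_i(z)\langle a_i,|h|\rangle^2+\sum_l\hat c_l\langle|s_l|,|h|\rangle^2. \tag{5}$$

We assume that (5) defines a norm, as it does when all $c_i(z)>0$. We write $d$ for the largest number of nonzero entries in a row of $S$. Thus $d=2$ for differences of neighboring pixels, and $d=0$ when there is no penalty.

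For least squares, $c_i=1$. For the Poisson likelihood, $g_i(t)=t-y_i\log t$ and $c_i(z)=4y_i/\langle a_i,z\rangle^2$. The Hellinger and $\chi^2$ examples of [7] and the $\log\cosh$ penalty also qualify.

We measure cost in *products*, that is, multiplications of a vector by $A$, $S$, $|S|$ or their transposes. Each product is accompanied by $O(m+n+p)$ scalar operations and function evaluations, performed exactly.

Our main estimate, Theorem 6, says that $K$ steps of logarithmic cost, started at $z$, come within $O(\|u-z\|_z^2/K^2)$ of $G(u)$ for every $u\ge\beta z$. This holds up to a logarithm of the dimensions and a tolerance that enters the cost logarithmically. Corollary 8 derives the $\sqrt{\kappa^*}$ bounds stated in the abstract. It also gives relative accuracy $\bar\varepsilon$ in $\tilde O(\bar\varepsilon^{-1/2})$ products for nonnegative least squares with any nonnegative matrix.

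To our knowledge these bounds are new for methods that update all pixels simultaneously. Randomized coordinate methods achieve comparable or smaller total work for least squares [8], [15], but they need access to single columns and order $n$ sequential steps per pass. For EM itself the general bound is of order $\log n/k$ [22], and smoothness relative to the entropy does not by itself permit acceleration [1].

Section 2 describes the majorizing functions and constructs the algorithm. Section 3 proves the rates and the lower bound, and Section 4 discusses what remains open.

## 2 The Majorizing Functions and the Algorithm

We begin by determining which majorizing functions exist. Let $X=[\underline x,\overline x]$ be a box with $0<\underline x<\overline x$, and let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Since $A\ge0$, the map $\nabla L$ preserves the coordinatewise order. Integrating it along the parallel segments from $x\wedge x'$ to $x$ and from $x'$ to $x\vee x'$ gives

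$$L(x\vee x')+L(x\wedge x')\ge L(x)+L(x'). \tag{6}$$

Separable functions satisfy (6) with equality.

A *path* is a nondecreasing Lipschitz map $\gamma:[0,1]\to X$ from $\underline x$ to $\overline x$. Let $\gamma^j(t)$ be its first point whose $j$-th coordinate is $t$, and define

$$\Phi_\gamma(x)=L(\underline x)+\sum_j\int_{\underline x_j}^{x_j}\partial_jL(\gamma^j(t))\,dt. \tag{7}$$

When $\gamma$ is a segment of the ray through $z$, this is the majorizing function of $L$ used in [7]. Formulas of this kind, and the lattice structure used below, are familiar in submodular optimization [2] and optimal transport [5].

**Theorem 1.** *Let $z\in X$, and consider the real-valued separable majorizing functions of $L$ at $z$ on $X$. The minimal ones are exactly the $\Phi_\gamma$ with $\gamma$ passing through $z$, and every other one lies above one of these. Their lower envelope is*

$$\min_\Phi\Phi(x)=L(x\vee z)+L(x\wedge z)-L(z). \tag{8}$$

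**Proof.** Differentiate $L(\gamma(\tau)\wedge x)$ in $\tau$, and substitute $t=\gamma_j(\tau)$ in (7). This gives

$$\Phi_\gamma(x)-L(x)=\sum_j\int_{\{\tau:\gamma_j(\tau)<x_j\}}\big[\partial_jL(\gamma(\tau))-\partial_jL(\gamma(\tau)\wedge x)\big]\gamma_j'(\tau)\,d\tau\ge0,$$

with equality when $x$ is on the path.

If $L\le\Phi\le\Phi_\gamma$ and $\Phi$ is separable, then $\Phi_\gamma-\Phi=\sum_j\delta_j(x_j)$ attains its minimum $0$ all along the path. Each $\gamma_j(\tau)$ therefore minimizes $\delta_j$. Since $\gamma_j$ is onto, $\delta_j$ is constant, and so $\Phi=\Phi_\gamma$.

Now let $\Phi=\sum_j\varphi_j$ majorize $L$ at $z$. For $j=1,\dots,n$ in turn, replace $\varphi_j(t)$ by

$$\sup\Big\{L(x)-\sum_{l\ne j}\varphi_l(x_l):\ x\in X,\ x_j=t\Big\}.$$

This does not increase $\Phi$, preserves $\Phi\ge L$, and makes $\varphi_j$ Lipschitz. At the end, each $\varphi_j$ still equals its supremum: later replacements can only raise the supremum, while $\Phi\ge L$ bounds it by $\varphi_j$.

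Hence the compact set $Z=\{\Phi=L\}$ contains $z$ and projects onto every side of $X$. By (6) it is closed under $\vee$ and $\wedge$, so it contains $\underline x$ and $\overline x$.

Take a maximal chain in $Z$ through $z$. It is compact and contains both corners. It cannot have two consecutive points $x\le x'$. Indeed, if $x_j<x_j'$, choose $w\in Z$ with $x_j<w_j<x'_j$. Then $(w\vee x)\wedge x'\in Z$ lies strictly between them. Parametrized by the sum of the coordinates, the chain is therefore a path $\gamma$.

Since $\Phi-L$ is minimal at $\gamma^j(t)$, we have $\varphi_j'(t)=\partial_jL(\gamma^j(t))$ for almost every $t$. Thus the modified $\Phi$ equals $\Phi_\gamma$.

Finally, the identity $\Phi(x)=\Phi(x\vee z)+\Phi(x\wedge z)-\Phi(z)$ gives "$\ge$" in (8). A path through $x\wedge z$, $z$ and $x\vee z$ gives equality. ■

The same identity shows that the single norm (5) is controlled by every separable majorizing function, even with a penalty.

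**Proposition 2.** *Let $z>0$, $u\ge0$, $\nu\ge1$ and $Y=[z\wedge u,z\vee u]$. Suppose that, on the ranges of their arguments over $Y$, the functions $g_i$ and $\hat g_l$ are strongly convex with moduli $c_i(z)/\nu$ and $\hat c_l/\nu$. Then every separable majorizing function $\Phi$ of $G$ at $z$ on $Y$ satisfies*

$$\|u-z\|_z^2\le2\nu(2+d)\,\bar\Phi(u),\qquad\text{where }\ \bar\Phi(x)=\Phi(x)-G(z)-\langle\nabla G(z),x-z\rangle. \tag{9}$$

**Proof.** Write $h=u-z$. The function $\bar\Phi$ is separable and vanishes at $z$. On $Y$,

$$2\nu\bar\Phi(x)\ge\sum_ic_i\langle a_i,x-z\rangle^2+\sum_l\hat c_l\langle s_l,x-z\rangle^2.$$

From $\bar\Phi(u)=\bar\Phi(u\vee z)+\bar\Phi(u\wedge z)$ we obtain $\sum_ic_i\langle a_i,|h|\rangle^2\le4\nu\bar\Phi(u)$. With $\mathbf e_j$ the coordinate vectors, we also have $\bar\Phi(u)=\sum_j\bar\Phi(z+h_j\mathbf e_j)$. Hence

$$\sum_l\hat c_l\langle|s_l|,|h|\rangle^2\le d\sum_{l,j}\hat c_ls_{lj}^2h_j^2\le2\nu d\,\bar\Phi(u).$$

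Adding the two bounds proves (9). ■

To accelerate in the norm (5), we need a strongly convex function comparable to its square, whose linear perturbations can be minimized cheaply.

Fix $z>0$. Let $M$ be the nonnegative matrix with rows $\sqrt{c_i(z)}\,a_i$ and $\sqrt{\hat c_l}\,|s_l|$, zero rows being discarded. Thus $\|h\|_z=\|M|h|\|$. Set

$$N=m+p,\qquad\Lambda=\max\{2,\log(n^2N)\},\qquad q=\frac{\Lambda}{\Lambda-1}\in(1,2],$$

$$\xi_j=\Big(\sum_iM_{ij}\Big)^{-1},\qquad\mu=M\xi,\qquad\lambda_{ij}=\frac{M_{ij}\xi_j}{\mu_i}.$$

The $\lambda_{ij}$ are De Pierro's convex coefficients for the weights $\xi$. Define

$$\rho_i(h)=\mu_i\Big(\sum_j\lambda_{ij}\,|h_j/\xi_j|^q\Big)^{1/q},\qquad\psi(h)=\frac12\sum_i\rho_i(h)^2. \tag{10}$$

For $q=2$, formula (10) gives the separable quadratic (2) associated with $M^tM$ and $\xi$. For $q=1$ it would give $\frac12\|h\|_z^2$, the infimum of these quadratics over all weights. Taking an exponent logarithmically close to $1$ is a standard device in mirror descent [4].

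The function $\psi$ is continuously differentiable, and for $v\ge0$,

$$\partial_j\psi(v)=(v_j/\xi_j)^{q-1}\sum_iM_{ij}\,\mu_i^{q-1}\rho_i(v)^{2-q}. \tag{11}$$

So $\nabla\psi$ preserves order on the orthant, and evaluating it takes one multiplication by $M$ and one by $M^t$.

**Lemma 3.**

*(i) $\|h\|_z^2\le2\psi(h)\le e\|h\|_z^2$ for all $h$.*

*(ii) $\psi$ is $(1/\Lambda)$-strongly convex with respect to $\|\cdot\|_z$.*

*(iii) Let $v,w\ge0$ vanish outside a set $J$, let $v>0$ on $J$, and put $\pi=\nabla\psi(v)$. Then*

$$\frac1q\sum_{j\in J}\pi_jv_j\Big[\Big(\frac{w_j}{v_j}\Big)^q-1\Big]\le\psi(w)-\psi(v)\le\frac12\sum_{j\in J}\pi_jv_j\Big[\Big(\frac{w_j}{v_j}\Big)^2-1\Big]. \tag{12}$$

**Proof.** (i) Let $r=M|h|$. Jensen's inequality gives $\rho_i(h)\ge r_i$. For the upper bound, note that

$$\omega:=\max_j|h_j|/\xi_j\le\sum_ir_i\le\sqrt N\|r\|,\qquad\|\mu\|\le\sum_i\mu_i=n.$$

Since $\rho_i(h)^q\le(\omega\mu_i)^{q-1}r_i$, Hölder's inequality yields

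$$2\psi(h)\le(\omega^2\|\mu\|^2)^{1/\Lambda}\|r\|^{2/q}\le(n^2N)^{1/\Lambda}\|r\|^2\le e\|r\|^2.$$

(ii) For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [3]. Apply this to each $\rho_i$, sum over $i$, and use (i) and $q-1\ge1/\Lambda$.

(iii) Since $2/q\ge1$, the function $\psi$ is convex in the variables $v_j^q$. Since power means of order $q/2\le1$ are concave, it is concave in the variables $v_j^2$. The two tangent inequalities are (12). ■

We can now define the method.

**The Inner Iteration.** Given $\zeta\in\mathbb R^n$ and an integer $T\ge1$, let $J=\{j:\zeta_j\ne0\}$ and $\sigma=|\zeta|$. Put $b_j=(1-\beta)z_j$ if $\zeta_j>0$, and $b_j=\infty$ if $\zeta_j<0$. Coordinates outside $J$ remain zero. For $j\in J$, compute

$$v_j^0=\frac1n\min\{b_j,\sigma_j\xi_j^2\},\qquad v_j^{t+1}=\min\Big\{b_j,\ v_j^t\,\frac{\sigma_j}{\partial_j\psi(v^t)}\Big\},\quad t=0,\dots,T-1. \tag{13}$$

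Return the vector $P(\zeta)$ with entries $-\operatorname{sign}(\zeta_j)v_j^T$.

**The Cycle.** Given $z>0$, a length $K\ge1$ and a tolerance $\eta\in(0,1]$, let $T=\lceil\Lambda\log(12\Lambda K/\eta)\rceil$. Start from $x^0=w^0=z$ and $\zeta^0=0$. For $k=1,\dots,K$, put $\theta_k=2/(k+1)$ and $\alpha_k=k/(4\Lambda)$, and compute

$$\begin{aligned}\tilde x^k&=(1-\theta_k)x^{k-1}+\theta_kw^{k-1},&\qquad\zeta^k&=\zeta^{k-1}+\alpha_k\nabla G(\tilde x^k),\\ w^k&=z+P(\zeta^k),&x^k&=(1-\theta_k)x^{k-1}+\theta_kw^k.\end{aligned} \tag{14}$$

Return the point $z^+$ among $x^0,\dots,x^K$ at which $G$ is smallest.

**The Algorithm.** Take $\beta=1/2$, $\eta=1$ and $z^0>0$. Perform stages $t=0,1,2,\dots$. Stage $t$ runs $2^{t-r}$ cycles of length $2^r$ for each $r=0,\dots,t$. Every cycle starts from the output of the preceding one.

The points $x^k$, $\tilde x^k$ and $w^k$ all lie in $\{x\ge\beta z\}$. So the Algorithm stays in the open orthant, and $G$ never increases from one cycle to the next. The recursion (14) is Nesterov's scheme [18], in a form given by Tseng [21]. The new elements are the function (10) and the fast solution of its subproblem by (13).

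## 3 Convergence Results

The inner iteration is meant to minimize $\psi(h)+\langle\zeta,h\rangle$ over $h\ge-(1-\beta)z$. Since $\psi$ is a nondecreasing function of $|h|$, any coordinate with $\zeta_jh_j\ge0$ may be set to zero. The subproblem is thus equivalent to minimizing

$$f(v)=\psi(v)-\langle\sigma,v\rangle\quad\text{over }0\le v_j\le b_j\ \ (j\in J).$$

Step (13) minimizes the separable majorizing function of $f$ supplied by (12). We show that it converges at a rate independent of the entries of the matrix.

We may assume $J\ne\emptyset$. Let $v^*$ be the minimizer of $f$. It is positive on $J$, because $\partial_j\psi$ vanishes where $v_j=0$. Define the nonnegative quantities

$$E(v)=f(v)-f(v^*),\qquad W(v)=\sum_{j\in J}\sigma_j\Big(v_j^*\log\frac{v_j^*}{v_j}-v_j^*+v_j\Big).$$

Combining a weighted Kullback–Leibler distance with the objective is an idea from Eggermont's analysis of multiplicative algorithms [9]. Here the left inequality in (12) turns it into a contraction.

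**Lemma 4.** *If $v$ and $v^+$ are consecutive iterates of (13), then*

$$W(v^+)+2E(v^+)\le(2-q)\big(W(v)+E(v)\big). \tag{15}$$

**Proof.** All sums are over $J$. Put $\pi=\nabla\psi(v)$ and $\tau_j=\pi_jv_j^+/v_j$. Then $0<\tau_j\le\sigma_j$, and $\tau_j<\sigma_j$ only if $v_j^+=b_j$. In particular,

$$\langle\sigma-\tau,v^*\rangle\le\langle\sigma-\tau,v^+\rangle. \tag{16}$$

Let

$$\ell_j=(2-q)\log v_j+(q-1)\log v_j^*-\log v_j^+=\log\Big[\frac{\pi_j}{\tau_j}\Big(\frac{v_j^*}{v_j}\Big)^{q-1}\Big].$$

If $v_j^+=b_j$, then $\ell_j\le0$. In every case, therefore, the inequality $\log t\le t-1$ gives

$$\sigma_j\ell_j\le\tau_j\ell_j\le\pi_j(v_j^*/v_j)^{q-1}-\tau_j.$$

Multiply by $v_j^*$, sum, and use the left inequality in (12) with $w=v^*$:

$$\sum_j\sigma_jv_j^*\ell_j\le\langle\pi,v\rangle+q\big(\psi(v^*)-\psi(v)\big)-\langle\tau,v^*\rangle.$$

By the definitions,

$$\psi(v^*)-\psi(v)=-E(v)+\langle\sigma,v^*-v\rangle,$$

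$$W(v^+)-(2-q)W(v)=\sum_j\sigma_jv_j^*\ell_j+\langle\sigma,v^+-v^*\rangle+(2-q)\langle\sigma,v^*-v\rangle.$$

Combine these three relations. Then use (16), followed by the right inequality in (12) with $w=v^+$:

$$\begin{aligned}W(v^+)-(2-q)W(v)&\le-qE(v)+\langle\pi,v\rangle+\langle\sigma-\tau,v^*\rangle+\langle\sigma,v^+-2v\rangle\\&\le-qE(v)+\langle\pi,v\rangle-\langle\tau,v^+\rangle+2\langle\sigma,v^+-v\rangle\\&\le-qE(v)+2\big(f(v)-f(v^+)\big).\end{aligned}$$

The last expression equals $(2-q)E(v)-2E(v^+)$. ■

**Corollary 5.** *Let $\Delta=-f(v^*)$. Then $E(v^T)\le3\Lambda e^{-T/\Lambda}\Delta$ for all $T\ge1$.*

**Proof.** Optimality and $v_j^*>0$ give $\partial_j\psi(v^*)\le\sigma_j$ on $J$. By Euler's identity, $2\psi(v^*)\le\langle\sigma,v^*\rangle$. Hence $\langle\sigma,v^*\rangle\le2\Delta$.

Write $\bar v=nv^0$. The monotonicity of (11) and Lemma 3(i) give

$$\sigma_j\ge\partial_j\psi(v_j^*\mathbf e_j)=\frac{2\psi(v_j^*\mathbf e_j)}{v_j^*}\ge\frac{v_j^*}{N\xi_j^2}.$$

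Together with $v_j^*\le b_j$, this shows that $v_j^*\le N\bar v_j$. Therefore $\log(v_j^*/v_j^0)\le\Lambda$.

Lemma 3(i) also gives $2\psi(v)\le e(\sum_jv_j/\xi_j)^2$ for $v\ge0$. Since $(\bar v_j/\xi_j)^2\le\sigma_j\bar v_j$, we get

$$-\Delta\le f(\bar v_j\mathbf e_j/e)\le-\sigma_j\bar v_j/(2e).$$

Thus $(\bar v_j/\xi_j)^2\le2e\Delta$ for each $j$, and so $\psi(v^0)\le e^2\Delta$. Consequently,

$$W(v^0)+E(v^0)=\sum_j\sigma_jv_j^*\log\frac{v_j^*}{v_j^0}+\psi(v^0)-\psi(v^*)\le(2\Lambda+e^2)\Delta\le6\Lambda\Delta.$$

Now iterate (15), using $2-q\le e^{-1/\Lambda}$. ■

**Theorem 6.** *Under the assumptions of Section 1, a cycle uses $O(K\Lambda\log(\Lambda K/\eta))$ products. For every $u\ge\beta z$, its output satisfies*

$$G(z^+)-G(u)\le\frac{11\Lambda}{K^2}\,\|u-z\|_z^2+\eta\big(G(z)-G(z^+)\big). \tag{17}$$

*Under the additional hypothesis of Proposition 2, the first term on the right is at most $22\nu(2+d)\Lambda\,\bar\Phi(u)/K^2$, simultaneously for all separable majorizing functions $\Phi$ of $G$ at $z$.*

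**Proof.** The cost follows from the choice of $T$, and the last assertion follows from (9). It remains to prove (17).

Let $l_k$ be the affine function tangent to $G$ at $\tilde x^k$. For $x\ge\beta z$, convexity and the Lipschitz bounds give

$$l_k(x)\le G(x)\le l_k(x)+\tfrac12\|x-\tilde x^k\|_z^2. \tag{18}$$

Put $B_k=\alpha_1+\dots+\alpha_k=k(k+1)/(8\Lambda)$. Then $\theta_k=\alpha_k/B_k$ and $B_k\theta_k^2\le1/(2\Lambda)$. Define

$$\Psi_k(x)=\psi(x-z)+\sum_{t=1}^k\alpha_tl_t(x),\qquad\Psi_k^*=\min_{x\ge\beta z}\Psi_k(x),$$

$$\varepsilon_k=\Psi_k(w^k)-\Psi_k^*,\qquad\delta_k=B_kG(x^k)-\Psi_k^*.$$

We have $\varepsilon_0=\delta_0=0$. Compare both $w^k$ and $w^{k-1}$ with the minimizer of $\Psi_{k-1}$. Lemma 3(ii) and the triangle inequality give

$$\frac1{4\Lambda}\|w^k-w^{k-1}\|_z^2\le\Psi_{k-1}(w^k)-\Psi_{k-1}^*+\varepsilon_{k-1}.$$

Since $x^k-\tilde x^k=\theta_k(w^k-w^{k-1})$, it follows from (18) that

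$$\begin{aligned}B_kG(x^k)&\le B_{k-1}G(x^{k-1})+\alpha_kl_k(w^k)+\frac1{4\Lambda}\|w^k-w^{k-1}\|_z^2\\&\le\delta_{k-1}+\Psi_k(w^k)+\varepsilon_{k-1}.\end{aligned}$$

That is,

$$\delta_k\le\delta_{k-1}+\varepsilon_k+\varepsilon_{k-1}. \tag{19}$$

Let $\delta=\max_{0\le k\le K}\delta_k$ and $\Gamma=G(z)-G(z^+)$. Both are nonnegative. Observe that

$$\Psi_k(z+h)-\Psi_k(z)=\psi(h)+\langle\zeta^k,h\rangle,\qquad\Psi_k(z)\le B_kG(z).$$

Corollary 5 and the choice of $T$ therefore yield

$$\varepsilon_k\le\frac{\eta}{4K}\big(\Psi_k(z)-\Psi_k^*\big)\le\frac\eta{4K}\Big(B_k\big(G(z)-G(x^k)\big)+\delta_k\Big)\le\frac\eta{4K}(B_K\Gamma+\delta).$$

Summing (19) gives $\delta\le\frac\eta2(B_K\Gamma+\delta)$, and hence $\delta\le\eta B_K\Gamma$. Finally,

$$B_KG(z^+)\le\Psi_K^*+\delta\le\psi(u-z)+B_KG(u)+\eta B_K\Gamma.$$

Divide by $B_K\ge K^2/(8\Lambda)$, and use Lemma 3(i) and $4e<11$. ■

**Theorem 7.** *Let $0<\varepsilon<G(z^0)-G^*$ and $\kappa\ge1$. Suppose that, for each $z>0$ with $G^*+\varepsilon<G(z)\le G(z^0)$, some solution $x^*$ satisfies*

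$$\|x^*-z\|_z^2\le2\kappa\,\big(G(z)-G^*\big). \tag{20}$$

*Then the Algorithm, which uses neither $\kappa$ nor $\varepsilon$, reaches $G-G^*\le\varepsilon$ within $O(\Lambda\,\mathcal N\log^2\mathcal N)$ products, where*

$$\mathcal N=\sqrt{\Lambda\kappa}\,\Big(2+\log\frac{G(z^0)-G^*}{\varepsilon}\Big).$$

*The implied constant is absolute.*

**Proof.** Let $K$ be the least power of two with $K^2\ge22\Lambda\kappa$. Consider a cycle of length $K$ that starts at a point $z$ with $G(z)-G^*>\varepsilon$. Apply (17) with $\eta=1$ and $u=(z+x^*)/2$. By convexity and (20),

$$G(z^+)-G^*\le\frac34\big(G(z)-G^*\big)+\frac{11\Lambda}{8K^2}\|x^*-z\|_z^2\le\frac78\big(G(z)-G^*\big).$$

Other cycles do not increase $G$. So $I=\lceil8\log((G(z^0)-G^*)/\varepsilon)\rceil$ cycles of length $K$ suffice.

The first stage $t$ with $2^t\ge KI$ contains that many, and $2^t=O(\mathcal N)$. Stages $0,\dots,t$ comprise at most $(t+1)2^{t+1}$ steps (14). Each step uses $O(\Lambda\log(\Lambda2^t))=O(\Lambda\log\mathcal N)$ products. ■

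**Corollary 8.** *Theorem 7 applies in each of the following cases. For quadratic terms we take $c_i=g_i''$ and $\hat c_l=\hat g_l''$.*

*(a) If all terms are quadratic and $H=\nabla^2G\succ0$, we may take $\kappa=(2+d)\kappa^*(H)$, for every $z^0$ and $\varepsilon$.*

*(b) Let $G(x)=\frac12\|Ax-y\|^2$, with $A$ of any rank, and let $G(z^0)\le G(0)$. For $\varepsilon=\bar\varepsilon\,(G(0)-G^*)$, we may take $\kappa=9/\bar\varepsilon$.*

*(c) Suppose that the terms are $C^2$ near a solution $x^*$ and that $H=\nabla^2G(x^*)\succ0$. Suppose also that, for some $\nu\ge1$ and all $z>0$ near $x^*$,*

$$c_i(z)\le\nu g_i''(\langle a_i,x^*\rangle),\qquad\hat c_l\le\nu\hat g_l''(\langle s_l,x^*\rangle).$$

*If $G(z^0)-G^*$ is small enough, we may take $\kappa=2\nu(2+d)\kappa^*(H)$ for every $\varepsilon$. For the Poisson likelihood with a quadratic penalty, $\nu=5$ works.*

*(d) If $C=\sup\{\|x^*-z\|_z^2:\ z>0,\ G(z)\le G(z^0)\}$ is finite, we may take $\kappa=\max\{1,C/(2\varepsilon)\}$. This holds from every $z^0>0$ for the Poisson likelihood with a penalty that is bounded below.*

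**Proof.** Write $h=x^*-z$.

(a) Let $D$ attain (4). Proposition 2, with $\nu=1$ and $\bar\Phi(z+h)=\frac12h^tDh$, gives

$$\|h\|_z^2\le(2+d)\,h^tDh\le(2+d)\,\kappa^*(H)\,h^tHh. \tag{21}$$

The optimality of $x^*$ gives $h^tHh\le2(G(z)-G^*)$.

(b) Complementarity gives $G(0)-G^*=\frac12\|Ax^*\|^2$. If $G(z)\le G(0)$, then $\|Ah\|^2\le2(G(z)-G^*)\le\|Ax^*\|^2$. Since $|h|\le x^*+z$,

$$\|A|h|\|\le\|Ax^*\|+\|Az\|\le3\|Ax^*\|.$$

Hence $\|h\|_z^2\le18\varepsilon/\bar\varepsilon$, which implies (20).

(c) Apply (21) to the second-order Taylor polynomial of $G$ at $x^*$, which again has the form (1). For $z$ near $x^*$ we obtain $\|h\|_z^2\le\nu(2+d)\kappa^*(H)\,h^tHh$. Near $x^*$ we also have $G(z)-G^*\ge\frac14h^tHh$. By convexity, all sufficiently low level sets lie in this neighborhood. In the Poisson case, $c_i(z)\to4g_i''(\langle a_i,x^*\rangle)$ as $z\to x^*$, and $c_i=0$ when $y_i=0$.

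(d) The first statement is immediate. In the Poisson case the level set is bounded, and on it $\langle a_i,z\rangle$ is bounded away from zero whenever $y_i>0$. ■

We next show that, for least squares, no choice of weights in the original method can do as well. This holds even if the weights change at every iteration and depend on the solution.

**Theorem 9.** *Let $G(x)=\frac12\|Ax-y\|^2$, with $A\ge0$, $Q=A^tA\succ0$ and minimizer $x^*>0$. There is a starting point $x^0>0$, different from $x^*$, with the following property. Let each $x^k$ minimize an arbitrary separable quadratic majorizing function of $G$ at $x^{k-1}$. Then*

$$\|A(x^k-x^*)\|\le\tfrac12\|A(x^0-x^*)\|\quad\text{implies}\quad k\ge\kappa^*(Q)/5.$$

**Proof.** Let $\bar\kappa=\max_{h\ne0}\|A|h|\|^2/\|Ah\|^2$. We first compare $\bar\kappa$ with $\kappa^*$ by Gaussian rounding, in the spirit of [17].

Let $D$ range over diagonal matrices with $D\succeq Q$. Let $V$ range over the compact convex set $\{V\succeq0:\operatorname{tr}(QV)=1\}$. The minimax theorem and (3) give

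$$\kappa^*=\inf_D\max_V\operatorname{tr}(DV)=\max_V\|Aw(V)\|^2,\qquad w(V)_j=\sqrt{V_{jj}}.$$

Take a centered Gaussian vector $h$ whose covariance is an optimal $V$. Then $\mathbb E\|Ah\|^2=1$, while $\mathbb E\|A|h|\|^2\ge\|A\,\mathbb E|h|\|^2=2\kappa^*/\pi$. Hence $\bar\kappa\ge2\kappa^*/\pi$.

Now let $h$ attain $\bar\kappa$, with $\|A|h|\|=1$. Choose a supporting functional $\zeta$ for this norm at $h$, so that $\langle\zeta,h\rangle=1$ and $\langle\zeta,h'\rangle\le\|A|h'|\|$ for all $h'$. By (3), $\zeta^tD^{-1}\zeta\le1$ for every admissible $D$. By the Cauchy–Schwarz inequality, $\zeta^tQ^{-1}\zeta\ge\bar\kappa$.

Choose $x^0-x^*$ to be a nonzero multiple of $Q^{-1}\zeta$, small enough that the ellipsoid $\{G\le G(x^0)\}$ lies in the open orthant. The $k$-th majorizing function has a diagonal Hessian $D_k\succeq Q$, and its unconstrained minimizer stays in this ellipsoid. The errors $h^k=x^k-x^*$ therefore satisfy

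$$h^k=(I-P_k)h^{k-1},\qquad P_k=D_k^{-1}Q.$$

In the inner product defined by $Q$, each $P_k$ is self-adjoint with spectrum in $(0,1]$. Rescale the errors so that $\|h^0\|_Q=1$. Then

$$\langle P_kh^0,h^0\rangle_Q\le1/\bar\kappa,\qquad\langle P_kh^{k-1},h^{k-1}\rangle_Q\le\|h^{k-1}\|_Q^2-\|h^k\|_Q^2.$$

We finish as in the proof of the quantum union bound in [19]. With $\varrho=\|h^k\|_Q$, the Cauchy–Schwarz inequality gives

$$1-\varrho\le\langle h^0,h^0-h^k\rangle_Q=\sum_{t=1}^k\langle h^0,P_th^{t-1}\rangle_Q\le\sqrt{k/\bar\kappa}\,\sqrt{1-\varrho^2}.$$

If $\varrho\le1/2$, then $k\ge\bar\kappa(1-\varrho)/(1+\varrho)\ge2\kappa^*/(3\pi)\ge\kappa^*/5$. ■

Adding momentum to one of the customary scalings does not give the condition number of Corollary 8(a) either.

**Example.** Let $t\ge4$ be an integer, and let $f_+,f_-,f_0,\dots,f_{t^2}$ be distinct coordinate vectors. Put $u=\frac{\sqrt3}2f_0+\frac1{2t}\sum_{j\ge1}f_j$. Let $Q_1$ be the Gram matrix of $f_1,\dots,f_{t^2}$ and the two vectors $\sqrt{1-1/t}\,u+t^{-1/2}f_\pm$. The difference of the last two coordinates is an eigenvector with eigenvalue $1/t$, and the other eigenvalues lie in $[1/4,3]$. Let $Q_2$ be the $t\times t$ matrix with unit diagonal and all other entries $1/2$.

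The direct sum $Q$ of these two matrices is the Gram matrix of nonnegative unit vectors. Scaling its two blocks separately shows that $\kappa^*(Q)\le3t$. Jacobi scaling leaves a condition number of at least $t^2/2$.

Now take $w=(1,\dots,1)$, which is the choice made in [7] at a constant image. The entries of $D_w$ at the last two coordinates of $Q_1$ are at least $t/3$, while $w^tD_ww=w^tQw$. The resulting condition number is at least $t^2/3$. Both scalings thus give at least $(\kappa^*)^2/27$.

## 4 Concluding Remarks

For fully separated variables, the two questions of [7] have a common answer. The minimal majorizing functions of the likelihood term come from monotone paths, and their envelope leads to the norm (5). A multiplicative majorizing-functions iteration makes it possible to accelerate in that norm. For the least squares problems of Theorem 9, the cost falls from order at least $\kappa^*$, under any choice of weights, to $\tilde O(\sqrt{\kappa^*})$.

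The results have limits. For Poisson data the bound in terms of $\kappa^*$ is local, and the global constant in Corollary 8(d) depends on the problem. Theorem 9 concerns quadratic majorizing functions only. We have made no numerical tests, and the logarithmic cost of the inner iteration may matter in practice.

We have also not treated blocks of several variables, which [7] mentions. The analogue of (5) sums, within each row, the absolute values of the contributions of the blocks. Its subproblem no longer reduces to one with fixed signs, so a substitute for Lemma 4 would be needed.
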